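# Exact imputation for studies transporting prediction models under an unknown exponential tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of a prediction model in a target population whose outcome distribution differs from that of a source population by an exponential tilt. Existing sensitivity analyses specify the tilt function, estimate nuisance functions, and give large-sample inference for one performance measure at a time. We show that the number of target individuals with each outcome is enough to simulate a fully observed target sample. Given these counts, covariate-matched source outcomes, and bounds on the source outcome probabilities, we construct a hot deck whose completed data have *exactly* the distribution of real target data. This holds for every sample size and every tilt. The number of source outcomes used is optimal among hot decks up to a constant, or up to logarithmic factors when nearly all outcomes are distinct. A simpler procedure has no tuning parameters and is within $\gamma^4/\sqrt m$ of exact in total variation, however many values the outcome takes. Here $m$ is the target sample size and $\gamma$ bounds the source odds ratios. We obtain finite-sample sensitivity analyses for arbitrary performance measures and an approximate extension to continuous covariates.

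## 1 Introduction

The most direct way to evaluate a prediction model in a new population is an external validation study, with covariates and outcomes recorded for the same individuals. When such data are lacking, performance can be transported from a source population, provided that the conditional outcome distribution is the same in both populations [2]. Steingrimsson, Robertson, and Dahabreh [1] relax this condition with an exponential tilt $e^{\eta q(y)}$. They fix $q$, use the target prevalence to choose $\eta$, and give large-sample inference for the expected loss. They leave other measures, such as the area under the receiver operating characteristic curve (AUC), for future work.

Their use of the prevalence raises a more basic question. Under the tilt model, can aggregate outcome information replace the external validation study altogether? A positive answer would cover all performance measures at once and would remove the need to choose $q$.

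Calibrating a tilt to an outcome margin is well studied as an estimation problem [3–5]. It is also known that conditioning on the outcome counts eliminates the tilt. This fact underlies the logit shift [6] and the conditional permutation test [7], both of which take the individual outcome probabilities as given. The resulting conditional distribution is that of a weighted perfect matching, and the standard algorithms for sampling it read the weights [8, 9].

In our setting the weights are unknown and can only be sampled. Exact samplers then exist in principle [10], but plain rejection can require exponentially many observations. Combinatorial Bernoulli factories [11, 12] solve a different problem: they reproduce unknown marginal probabilities that already satisfy the constraints. To our knowledge, no exact sampler with nearly linear cost was known for the conditional distribution.

Here, we give one. We start from a random assignment of the kind called perturb-and-MAP or Gumbel matching, which is used as an approximate sampler in machine learning [13, 14]. For binary outcomes it is Rosén's Pareto sampling [15], which Bondesson, Traat, and Lundqvist [16] correct by rejection when the probabilities are known. We find the distribution of the assignment for any number of outcome values (Theorem 1) and show that it is close to exact (Theorem 2). We then remove the remaining error without knowing the probabilities (Theorem 3), prove lower bounds on the cost (Theorem 4), and treat finite source samples (Theorem 5).

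## 2 Goal of the analysis and data structures

Let $X$ be a covariate vector and let $Y$ be an outcome with values in a finite set $\mathcal Y$ of any size. Let $S=1$ denote the source population and $S=0$ the target population. We assume that the prediction model was built on separate data.

The pairs $(X_j,Y_j)$, $j=1,\dots,m$, are a random sample from the target population, with $m\ge2$. We observe the covariates and the *tally*
$$N=(N_b)_{b\in\mathcal Y},\qquad N_b=\#\{j:Y_j=b\},$$
but not which individual had which outcome. For a binary outcome, the tally is the number of events. Section 6 covers studies in which it is not observed.

Let $\mathcal K=\{b:N_b>0\}$ be the set of observed *levels* and let $K=|\mathcal K|$. We assume $K\ge2$, since otherwise there is nothing to impute. Let $\mathcal A(M)$ be the set of assignments $y\in\mathcal K^m$ with tally $M$, and let $e_b$ be the unit vector for level $b$.

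A *donor* for individual $j$ is an independent draw from the unknown distribution
$$p_j(b)=\Pr[Y=b\mid X=X_j,S=1].$$
With categorical covariates, a donor is the outcome of an unused source record with the same covariates. We first allow donors to be drawn as needed and count how many are used. Section 5.4 treats a source sample of fixed size and inexact matches.

A *hot deck* is a procedure that returns an element of $\mathcal A(N)$ in which each individual receives the outcome of one of its own donors. Our goal is a hot deck whose completed data have the distribution of $\{(X_j,Y_j)\}_{j\le m}$. Statements about procedures are conditional on the covariates and the tally unless we say otherwise.

## 3 Identification

### 3.1 Conditions

- **A1. Exponential tilt.** $\Pr[Y=b\mid X,S=0]\propto e^{\eta q(b)}\Pr[Y=b\mid X,S=1]$ as a function of $b$. Both $\eta$ and $q$ are unknown and unrestricted.
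- **A2. Bounded source odds ratios.** All $p_j(b)$ are positive, and $p_i(a)p_j(b)\le\gamma\,p_i(b)p_j(a)$ for all $i,j,a,b$.

For exact imputation we use a version of A2 with known bounds.

- **A2\*.** The analyst knows $\gamma$ and a distribution $\nu$ on $\mathcal Y$ such that A2 holds for $p_0=\nu,p_1,\dots,p_m$.

These two conditions concern only the source outcome distributions. Summing the inequality in A2\* shows that $\nu_b/\gamma\le p_j(b)\le\gamma\nu_b$. For a binary outcome with source risks in $[\delta,1-\delta]$, we can take $\nu$ uniform and $\gamma=\{(1-\delta)/\delta\}^2$. We write $C$ for constants that depend only on $\gamma$ and may change between occurrences.

### 3.2 The distribution of the missing outcomes

The product $\prod_je^{\eta q(y_j)}$ depends on $y$ only through its tally. Under A1, the distribution of the outcomes given the covariates and $N$ is therefore
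$$\mu_N(y)=\frac1{Z_N}\prod_{j=1}^mp_j(y_j),\qquad y\in\mathcal A(N),\tag{1}$$
where $Z_N$ is the normalizing constant. When $K=m$, $Z_N$ is the permanent of the matrix $(p_j(b))$.

The tilt model is the largest model with this property. Suppose that positive target probabilities $Q_j(b)$ give (1) for every tally. Exchanging two outcomes shows that the $Q_j$ and the $p_j$ have the same odds ratios. Hence $Q_j(b)/p_j(b)$ is a function of $j$ times a function of $b$.

## 4 Imputation by random assignment

### 4.1 The assignment hot deck

Give the successive donors of each individual the arrival times of a simulated Poisson process of rate one. Let $\tau_{jb}$ be the arrival time of the first donor of $j$ with outcome $b$. The $\tau_{jb}$ are independent exponential variables with rates $p_j(b)$. Define
$$\operatorname{opt}(M)=\min_{y\in\mathcal A(M)}\prod_{j=1}^m\tau_{j,y_j}.$$
The *assignment hot deck* returns the almost surely unique minimizer $\widehat Y$ for $M=N$.

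Not all the $\tau_{jb}$ need to be observed. Draw one donor for each individual, and let $t_j$ be the arrival time of the latest donor drawn for $j$. Call the entry $(j,b)$ *seen* if $\tau_{jb}\le t_j$. To compute $\operatorname{opt}(M)$, repeat two steps.

1. Find $z\in\mathcal A(M)$ that minimizes the provisional cost $\prod_j\min(\tau_{j,z_j},t_j)$.
2. If every entry $(j,z_j)$ is seen, stop. Otherwise, draw one more donor for an individual whose entry is unseen.

Provisional costs never exceed true costs, so the final assignment is optimal. After taking logarithms, step 1 is a linear assignment problem.

### 4.2 Properties of the assignment hot deck

Fix a level $r\in\mathcal K$ and define
$$V_a=\frac{\operatorname{opt}(N)}{\operatorname{opt}(N-e_a+e_r)},\qquad a\in\mathcal K.$$
These ratios are dual prices of the assignment problem, as in [18], and they act as a fitted tilt. For $v\in(0,\infty)^{\mathcal K}$ and $y\in\mathcal A(N)$, let
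$$c_j(v)=\sum_{b\in\mathcal K}p_j(b)v_b,\qquad \pi_j(b)=\frac{p_j(b)v_b}{c_j(v)},\qquad \Pi_{y,v}(a,b)=\frac1{N_a}\sum_{j:y_j=a}\pi_j(b).$$
The matrix $\Pi_{y,v}$ is stochastic. For nonempty $A\subseteq\mathcal K$, let $J_A(y,v)$ be the determinant of $I-\Pi_{y,v}$ after deleting the rows and columns in $A$. We write $J_a=J_{\{a\}}$ and set $J_{\mathcal K}=1$.

In Appendix A we prove the following identity.

**Theorem 1.** *Suppose all $p_j(b)>0$. With respect to counting measure in $y$ and $\lambda(dv)=\prod_{a\ne r}dv_a/v_a$ on $\{v_r=1\}$, the pair $(\widehat Y,V)$ has density*
$$\mu_N(y)\,\rho(v)\,\frac{J_r(y,v)}{N_r},\qquad\text{where}\quad \rho(v)=\frac{Z_N\prod_{b\in\mathcal K}N_bv_b^{N_b}}{\prod_jc_j(v)}.\tag{2}$$

Thus one determinant separates the assignment from (1). The product of a matching weight and this determinant also appears in the Bernoulli factory of [11]. A related determinant appears in McCullagh's approximation to the permanent [17].

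In Appendix B we show that the determinant has little effect.

**Theorem 2.** *Under A2, for every $m$, $K$, and $N$, the total variation distance between the distribution of $\widehat Y$ and $\mu_N$ is at most $\gamma^4/\sqrt m$.*

The bound concerns the joint distribution of all $m$ imputed outcomes, and it holds even when they are all different. The procedure uses none of $\eta$, $q$, $\gamma$, or $\nu$.

## 5 Exact imputation and inference

### 5.1 The exact hot deck

Assume A2\*, let $r$ be a most frequent level, and put
$$w_b(v)=\frac{\nu_bv_b}{\sum_{a\in\mathcal K}\nu_av_a},\qquad \kappa=\gamma e^{\gamma^3},\qquad \epsilon=\frac1{2\kappa^2}.$$
The *exact hot deck* computes $(\widehat Y,V)$ and accepts $\widehat Y$ with probability
$$\theta=\epsilon\,\frac{w_r(V)}{J_r(\widehat Y,V)}.\tag{3}$$
If it rejects, it starts again with new donors.

The factor (3) cancels the determinant in (2). The difficulty is that $\theta$ is unknown, and replacing it by an estimate would destroy exactness. In Appendix C we generate an event of probability exactly $\theta$ from further donors.

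Let $T(N)$ be the expected number of independent draws from $\nu$ needed to see every level $b$ at least $N_b$ times. Our main result is the following.

**Theorem 3.** *Under A2\*, the exact hot deck terminates almost surely and its output has distribution $\mu_N$. Its expected number of donors is at most*
$$C\,T(N)\left\{1+\frac{K(\log 2K)^C}{m}\right\}.$$
*If A1 also holds, then unconditionally the completed data are $m$ independent draws from the target population.*

Appendix C also shows that
$$m\le T(N)\le4\max_{b\in\mathcal K}\frac{N_b+\log K}{\nu_b}.\tag{4}$$
For fixed $\mathcal Y$ and $\nu$, the cost is therefore $O(m)$, uniformly over all tilts. When $|\mathcal Y|=K=m$ and $\nu$ is uniform, the theorem gives an exact draw of a weighted perfect matching from $O(m\log^Cm)$ observations. The weight matrix has $m^2$ unknown entries, so almost none of them is ever sampled.

If the $p_j(b)$ are known, the $\tau_{jb}$ can be simulated and (3) can be computed. This covers continuous outcomes with a known source density that satisfies A2 at the observed outcome values: take those values as the levels, take $p_j$ proportional to the density, and take $\nu=p_1$.

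### 5.2 Lower bounds

In Appendix D we prove the following bounds.

**Theorem 4.** *Assume A2\*.*

*(a) Every hot deck, exact or not, uses at least $T(N)/\gamma$ donors on average.*

*(b) Let $\gamma>1$. Consider any procedure, hot deck or not, that returns a draw from $\mu_N$ whenever A2\* holds. At $p_1=\dots=p_m=\nu$, it uses at least $\max_bN_b(m-N_b)/(m\nu_b)$ donors on average.*

When $K(\log2K)^C\le m$, exact imputation thus costs only a constant factor more than collecting enough donors of each outcome. If, in addition, all counts lie between $\log K$ and $0.9m$, then (4) and part (b) show that this order cannot be improved by any exact procedure.

### 5.3 Inference for measures of model performance

Under A1 and A2\*, every method for a fully observed target sample has the same sampling distribution on the completed data. This includes confidence intervals for the Brier risk, the AUC, calibration curves, and net benefit. No adjustment for imputation is needed, and finite-sample guarantees carry over unchanged.

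We can also predict performance among the $m$ sampled individuals. Let $\Phi$ be any real statistic of the complete data, and compute it on $B$ independent imputations. Given the covariates and the tally, these values and the unobserved true value are independent and identically distributed. The true value therefore lies between the $k$th smallest and the $k$th largest imputed value with probability at least $1-2k/(B+1)$.

### 5.4 Finite source samples and continuous covariates

If donors run out, reporting the whole parameter space preserves coverage. The next theorem, proved in Appendix E, shows that the assignment hot deck rarely runs out when each covariate stratum has enough source records. It also allows inexact matches. Put
$$\overline W=\max_{b\in\mathcal K}\frac{N_b+\log m}{m\nu_b}.$$

**Theorem 5.**

*(a) Assume A2\* and fix a partition of the individuals into groups. With probability at least $1-C/m$, the assignment hot deck uses at most $C\overline W(|I|+\log m)$ donors for every group $I$.*

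*(b) Assume A1. Let $\mu'_N$ be (1) with $p'_j$ in place of $p_j$, where $\log\{p'_j(b)/p_j(b)\}$ varies over $b$ by at most $\delta_j$. Averaged over the tally, the total variation distance between $\mu_N$ and $\mu'_N$ is at most $\frac14(\sum_j\delta_j^2)^{1/2}$.*

*(c) Assume A1, with $Y$ binary and $X\in[0,1]^d$. For a known $B_0$, let the source covariate density lie in $[1/B_0,B_0]$ and the target covariate density be at most $B_0$. Let $g(x)=\Pr[Y=1\mid X=x,S=1]$ take values in $[1/B_0,1-1/B_0]$ and have Hölder norm of known order $\beta$ at most $B_0$. There is $C'=C'(B_0,\beta,d)$ such that, from a source sample of size at least $C'm$, one can construct completed data whose distribution is within*
$$C'\left\{m^{-1/2}+m^{1/2}(\log m/m)^{\beta/d}\right\}$$
*of that of a fully observed target sample in total variation, for every tilt.*

The bound in (c) tends to zero when $\beta>d/2$. This is also the smoothness needed to estimate $g$ faster than the fourth-root rate, as Wald inference based on the remainder bound in [1] requires when $\eta\neq0$. Part (c) covers all performance measures at once and needs no estimate of $\Pr[S=1\mid X]$.

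## 6 Sensitivity analysis using external information

When the tally is not observed, it can serve as the sensitivity parameter. Let $\mathcal N$ be a set of tallies that contains the true one with probability at least $1-\alpha'$. For a binary outcome, a range for the target prevalence, as elicited in [1], gives such a set through binomial quantiles.

Run the exact hot deck for each tally in $\mathcal N$. Apply a complete-data confidence procedure of level $1-\alpha$ to each output, and report the union of the results. The run at the true tally has the distribution of a real validation study. Under A1 and A2\*, the union therefore has coverage at least $1-\alpha-\alpha'$, for every sample size and every $q$. The same donors may be used for all the tallies.

## 7 Discussion

We showed that, under an exponential tilt, outcome counts and matched source outcomes suffice to simulate an external validation study exactly. Neither the size nor the shape of the tilt has to be specified, and no nuisance function is estimated.

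The results have limits. The tilt must not depend on covariates. Exactness requires exact donors and known bounds, so with continuous covariates we obtain only an approximation. The constants in Theorem 3 grow exponentially with a power of $\gamma$, which makes the assignment hot deck the more practical of the two procedures. We have not studied either numerically. Future work could weaken A2 and determine whether the logarithmic factors in Theorem 3 are necessary.

## Appendix A Distribution of the random assignment

We use two standard forms of the matrix tree theorem [19]. Let $\Pi$ be a stochastic matrix with positive entries, let $J_A$ be its minors as in Section 4.2, and put $F=\sum_aJ_a$.

- **(T1)** If $f(a)\sim\Pi(a,\cdot)$ independently for $a\notin A$, then $J_A$ is the probability that $f$ has no cycle. A fixed point counts as a cycle.
- **(T2)** Every row of the adjugate of $I-\Pi$ equals $(J_a)_a$, and $(J_a/F)_a$ is the stationary distribution of $\Pi$.

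**Proof of Theorem 1.** Say that $v$ *supports* an assignment $y$ if $\tau_{j,y_j}/v_{y_j}\le\tau_{jb}/v_b$ for all $j$ and all $b\in\mathcal K$. A supported assignment is optimal for its tally, because $\prod_jv_{y_j}$ depends only on the tally.

A *marked tree* for $y\in\mathcal A(N)$ specifies, for each $a\ne r$, an individual $j_a$ with $y_{j_a}=a$ and a level $f(a)$, such that $f$ has no cycle. The $m+K-1$ pairs $(j,y_j)$ and $(j_a,f(a))$ form a spanning tree of the bipartite graph of individuals and levels. On these pairs, the equations
$$\tau_{jb}=u_jv_b,\qquad v_r=1,$$
have a unique solution $(u,v)$. In logarithmic coordinates this change of variables is linear with determinant $\pm1$. Let $\mathcal E$ be the event, indexed by $y$ and the marked tree, that $\tau_{jb}\ge u_jv_b$ for all other pairs.

**Step 1: on $\mathcal E$, $(\widehat Y,V)=(y,v)$.** The vector $v$ supports $y$, so $\widehat Y=y$. Fix $a\ne r$. Move $j_a$ to $f(a)$, then $j_{f(a)}$ to $f(f(a))$, and so on until $r$ is reached. The new assignment has tally $N-e_a+e_r$ and is also supported by $v$. Its cost is $\operatorname{opt}(N)v_r/v_a$, so $V_a=v_a$.

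**Step 2: almost surely, exactly one event $\mathcal E$ occurs.** Put $y=\widehat Y$. For each $j$ and each $b\ne y_j$, draw an arc from $y_j$ to $b$ of length $\log(\tau_{jb}/\tau_{j,y_j})$. The arcs of a simple cycle belong to distinct individuals, and moving those individuals preserves the tally. Every cycle therefore has positive length.

Let $-\log v_a$ be the shortest distance from $a$ to $r$. The triangle inequality says that $v$ supports $y$, and a tree of shortest paths is a marked tree whose event occurs. By Step 1, a second such tree would give two distinct simple paths of equal length. That has probability zero, because each $\tau_{jb}$ with $b\ne y_j$ appears in only one arc.

**Step 3: the density.** The variable $\log\tau_{jb}$ has density $p_j(b)\tau_{jb}e^{-p_j(b)\tau_{jb}}$. Each pair outside the tree satisfies its inequality with probability $e^{-p_j(b)u_jv_b}$. On $\mathcal E$, the density of $(\log u,\log v)$ is therefore
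$$\prod_jp_j(y_j)u_jv_{y_j}e^{-u_jc_j(v)}\ \prod_{a\ne r}p_{j_a}(f(a))\,u_{j_a}v_{f(a)}.\tag{A.1}$$
The individuals $j_a$ are distinct, so each $u_j$ appears with power $k=1$ or $k=2$. In both cases $\int u^ke^{-cu}\,du/u=c^{-k}$. Integrating out $u$ gives
$$\prod_j\pi_j(y_j)\prod_{a\ne r}\pi_{j_a}(f(a)).$$
By (T1), the second product sums over marked trees to $J_r(y,v)\prod_{a\ne r}N_a$. The first product equals $\mu_N(y)Z_N\prod_bv_b^{N_b}/\prod_jc_j(v)$. This proves (2). ∎

The proof gives two further facts.

- **(P1)** For each of the $K$ tallies $N-e_a+e_r$, the vector $V$ supports an assignment with that tally.
- **(P2)** Let $u_j=\min_{b\in\mathcal K}\tau_{jb}/V_b$. Given $\widehat Y$, $V$, and the marked tree, the variables $u_jc_j(V)$ are independent gamma variables with rate one and shape one or two.

## Appendix B Accuracy of the assignment hot deck

**Lemma 1.** *Let $\mathcal C$ be a convex set of positive probability vectors such that $x\le\gamma x'$ entrywise for all $x,x'\in\mathcal C$. Let $\Pi$ have rows in $\mathcal C$.*

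*(a) Suppose that $\Pi'$ also has rows in $\mathcal C$ and is obtained by adding $t(x-x')$ to row $a$, where $t\ge0$ and $x,x'\in\mathcal C$. Then $|F'-F|\le\gamma^2tJ_a$.*

*(b) For every $w\in\mathcal C$ and every nonempty $A$, we have $w(A)/\kappa\le J_A\le\kappa\,w(A)$.*

**Proof.** (a) Let $s$ be the stationary distribution of $\Pi$. It is a mixture of the rows, so $s\in\mathcal C$. By (T2) and the matrix determinant lemma,
$$F=\det(I-\Pi+\mathbf 1s),\qquad F'=\det(I-\Pi'+\mathbf 1s).$$
Every element of $\mathcal C$ lies between $s/\gamma$ and $\gamma s$. Hence, for a row vector $z$ whose entries sum to zero,
$$\|z\Pi\|_1\le(1-1/\gamma)\|z\|_1,\qquad |(z\Pi)_a|\le\tfrac12\gamma s_a\|z\|_1.$$
Put $\Delta=t(x-x')$. We have $|\Delta_a|\le t\gamma s_a$ and $\|\Delta\|_1\le2t(1-1/\gamma)$. It follows that
$$|(\Delta\Pi^k)_a|\le t\gamma s_a(1-1/\gamma)^k\qquad\text{for all }k\ge0.$$
The vector $z=\sum_{k\ge0}\Delta\Pi^k$ solves $z(I-\Pi+\mathbf 1s)=\Delta$ and satisfies $|z_a|\le t\gamma^2s_a$. The determinant lemma gives $F'=F(1-z_a)$. Since $Fs_a=J_a$, part (a) follows.

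(b) The matrix with every row equal to $w$ has $F=1$. Change it into $\Pi$ one row at a time. By (a), changing row $a$ in either direction multiplies $F$ by at most $1+\gamma^3w_a$. Hence $e^{-\gamma^3}\le F\le e^{\gamma^3}$. Since $J_a=Fs_a$ and $w_a/\gamma\le s_a\le\gamma w_a$, this proves the claim for singletons.

For general $A$, merge its states into one state, and give that state the merged version of $w$ as its row. The merged vectors satisfy the same hypothesis, and the minor for the new state is $J_A$. ∎

Under A2, the convex hull of $\pi_1,\dots,\pi_m$ satisfies the hypothesis of Lemma 1 for every $v$, because $p_i(b)c_j(v)\le\gamma p_j(b)c_i(v)$. Under A2\*, we may add $w(v)$ to this hull.

For a set $I$ of individuals, let $\mu_{I,M}$ be (1) with $I$ in place of $\{1,\dots,m\}$ and with tally $M$.

**Lemma 2.** *Assume A2, and let $M$ be a tally with total $|I|-1$. Then $\mu_{I,M+e_a}$ and $\mu_{I,M+e_b}$ can be coupled to differ in at most $2\gamma-1$ coordinates on average.*

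**Proof.** We use induction on $|I|$. The case $|I|=1$ is immediate.

In the first assignment, mark a uniformly chosen individual with outcome $a$. The mark falls on $i$ with probability proportional to $p_i(a)Z_{I\setminus\{i\},M}$, where $Z$ denotes the normalizing constant. Given the mark, the other outcomes have distribution $\mu_{I\setminus\{i\},M}$. In the second assignment, mark an individual $i'$ with outcome $b$ in the same way.

By A2, the two marks can be coupled to agree with probability $p\ge1/\gamma$. If they agree, we make all other outcomes agree. Otherwise, we reveal the outcome of $i'$ in the first assignment and that of $i$ in the second. The tallies left for $I\setminus\{i,i'\}$ are equal or differ by moving one unit, so the induction hypothesis applies. The expected number of differences is at most
$$p+(1-p)(2\gamma+1)\le2\gamma-1.\qquad∎$$

**Proof of Theorem 2.** Let $R(y)=\Pr[\widehat Y=y]/\mu_N(y)$. The functions $\rho$ and $J_a$ are unchanged when $v$ is rescaled. The $\lambda$-integral of such a function does not depend on which coordinate is fixed at one. Since $\widehat Y$ does not depend on $r$, we can apply Theorem 1 with each choice of $r$ to obtain
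$$\int\rho\,J_a(y,\cdot)\,d\lambda=N_aR(y)\quad\text{for every }a,\qquad \int\rho\,F(y,\cdot)\,d\lambda=mR(y).\tag{B.1}$$

Let $y'$ be obtained from $y$ by exchanging $y_i=a$ and $y_j=b\ne a$. This adds $(\pi_j-\pi_i)/N_a$ to row $a$ of $\Pi$ and $(\pi_i-\pi_j)/N_b$ to row $b$. By (T1), the first change multiplies $J_b$ by at most $\gamma$. Two applications of Lemma 1(a) give
$$F(y',v)\le F(y,v)+\gamma^2J_a(y,v)/N_a+\gamma^3J_b(y,v)/N_b.$$
Integrating and using (B.1), we get $R(y')\le(1+2\gamma^3/m)R(y)$.

Two assignments with the same tally that differ in $k$ coordinates are joined by at most $k$ exchanges. Their values of $\log R$ therefore differ by at most $2\gamma^3k/m$.

Now reveal the coordinates of a draw from $\mu_N$ in turn. By Lemma 2, the conditional distributions given two possible values of the next coordinate can be coupled to differ in at most $2\gamma$ coordinates on average. Each increment of the Doob martingale of $\log R$ thus lies in a predictable interval of length $4\gamma^4/m$. Hoeffding's lemma gives
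$$\log\mathrm E_{\mu_N}R-\mathrm E_{\mu_N}\log R\le\frac m8\left(\frac{4\gamma^4}m\right)^2=\frac{2\gamma^8}m.$$
Since $\mathrm E_{\mu_N}R=1$, the left side is the Kullback–Leibler divergence $\mathrm{KL}(\mu_N\,\|\,\text{law of }\widehat Y)$. Pinsker's inequality completes the proof. ∎

## Appendix C Properties of the exact hot deck

Assume A2\* throughout this appendix. Put $W(v)=\max_{b\in\mathcal K}w_b(v)/\nu_b$, so that
$$\frac{\max_bv_b}{c_j(v)}\le\gamma W(v).\tag{C.1}$$

Let $G_b$ be independent gamma variables with shapes $N_b$ and rate one. Then $D=G/\sum_bG_b$ has the Dirichlet$(N)$ distribution and is independent of $\sum_bG_b$. Embedding draws from $\nu$ in a Poisson process gives
$$T(N)=\mathrm E\max_b\frac{G_b}{\nu_b}=m\,\mathrm E\max_b\frac{D_b}{\nu_b}.\tag{C.2}$$
The Chernoff bound $\Pr[G_b>2(N_b+x)]\le e^{-x}$ and a union bound give the upper bound in (4). The lower bound is immediate.

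### C.1 Donors used by the assignment

**Lemma 3.** *Let $U_j=u_j\max_bV_b$, with $u_j$ as in (P2). While the method of Section 4.1 computes any of the values $\operatorname{opt}(N-e_a+e_r)$, it draws a further donor for $j$ only if $t_j\le U_j$.*

**Proof.** Let $z$ be the provisional minimizer, with $(j,z_j)$ unseen. By (P1), $V$ supports an assignment $y$ with the same tally. Choose a permutation $\sigma$ of the individuals with $z_{\sigma(i)}=y_i$, and put $i_l=\sigma^l(j)$. Let $k\ge1$ be the first index for which $(i_k,z_{i_k})$ is unseen. It exists because the orbit returns to $j$.

Modify $z$ by giving $i_0,\dots,i_{k-1}$ their values under $y$. If $i_k\ne j$, give $i_k$ the old value $z_j$. This preserves the tally. When $i_k\ne j$, the provisional cost of $i_k$ does not increase, because it was already $t_{i_k}$. Since $z$ is a provisional minimizer,
$$t_j\prod_{l=1}^{k-1}\tau_{i_l,y_{i_{l-1}}}\le\prod_{l=0}^{k-1}\tau_{i_l,y_{i_l}}=\prod_{l=0}^{k-1}u_{i_l}V_{y_{i_l}}.$$
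Using $\tau_{ib}\ge u_iV_b$ on the left gives $t_j\le u_jV_{y_{i_{k-1}}}\le U_j$. ∎

Let $n_j$ be the number of donors drawn for $j$, and let $\xi_{j1},\xi_{j2},\dots$ be their interarrival times. Lemma 3 implies
$$\sum_{k\le n_j}\min(\xi_{jk},1)\le U_j+1.\tag{C.3}$$
The decision to draw a donor is made before its interarrival time is generated. The left side therefore has mean $(1-e^{-1})\mathrm En_j$. By (P2) and (C.1), $\mathrm EU_j\le2\gamma\,\mathrm EW(V)$. Hence
$$\mathrm E\sum_jn_j\le Cm\{1+\mathrm EW(V)\}.\tag{C.4}$$

**Lemma 4.** *We have*
$$\mathrm EW(V)\le\frac{CT(N)}m,\qquad \mathrm E\frac{W(V)}{w_r(V)}\le\frac{CKT(N)}m,\qquad \Pr[W(V)>C\overline W]\le\frac Cm.$$

**Proof.** For positive numbers $c_j$,
$$\prod_jc_j^{-1}=(m-1)!\int\Big(\sum_jx_jc_j\Big)^{-m}dx,$$
where the integral is over the probability simplex. Put $\bar p=\sum_jx_jp_j$. Then $\rho\,d\lambda$ is a constant multiple of the integral over $x$ of the measures
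$$\prod_bv_b^{N_b}\Big(\sum_b\bar p(b)v_b\Big)^{-m}\lambda(dv).$$
For fixed $x$, substitute $D_b=\bar p(b)v_b/\sum_a\bar p(a)v_a$. Since $d\lambda=dD/\prod_bD_b$, this measure becomes a multiple of the Dirichlet$(N)$ distribution. The multiple is bounded in $x$.

We can therefore normalize $\rho\,d\lambda$ to a probability measure, with expectation $\mathrm E_\rho$. Under this measure, $w_b$ is proportional to $D_b\nu_b/\bar p(b)$, where $D$ is Dirichlet$(N)$. Condition A2\* gives $D_b/\gamma\le w_b\le\gamma D_b$.

By (2) and Lemma 1(b), the density of $V$ relative to this probability measure is at most
$$\kappa^2w_r/\mathrm E_\rho w_r\le\kappa^2\gamma\,mw_r/N_r.$$
The second claim follows from (C.2) and $N_r\ge m/K$.

Weighting Dirichlet$(N)$ by $mD_r/N_r$ gives Dirichlet$(N+e_r)$. Let $D^+$ have the latter distribution. For every nonnegative increasing function $\varphi$,
$$\mathrm E\varphi(W(V))\le\kappa^2\gamma^2\,\mathrm E\varphi\Big(\gamma\max_bD_b^+/\nu_b\Big).$$
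The first claim follows from (C.2) and $T(N+e_r)\le T(N)+1/\nu_r\le2T(N)$.

For the third claim, represent $D^+$ by gamma variables. With probability at least $1-C/m$, each is at most $2(N_b+1+2\log m)$ and their sum is at least $m/2$. ∎

### C.2 Generating the acceptance event

A *$p$-coin* is an independent Bernoulli$(p)$ variable. We use Huber's linear Bernoulli factory [20]. For known $M>1$ and $\delta\in(0,1)$, and unknown $p$ with $Mp\le1-\delta$, it produces an $Mp$-coin from at most $9.5M/\delta$ $p$-coins on average.

In each construction below, the decision to call a subroutine is made before that call's donors are drawn. Expected costs therefore multiply, by Wald's identity.

**Lemma 5.** *Given $(y,v)$, a coin with probability $\epsilon w_r/J_r$ can be generated from at most $C(\log2K)^C(K+1/w_r)W(v)$ donors on average.*

**Proof.**

**Step 1: simulating $\Pi_{y,v}$.** From state $a$, choose $j$ uniformly among the individuals with $y_j=a$. Draw donors for $j$ until one is kept. Keep an outcome $b\in\mathcal K$ with probability $v_b/\max_cv_c$, and discard all other outcomes. The kept outcome has distribution $\pi_j$. By (C.1), one transition costs at most $\gamma W(v)$ donors on average.

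**Step 2: factoring the probability.** Let $\Lambda=\lceil\log_2K\rceil$. Let $A_i$ consist of $r$ and the $\min(2^i,K)-1$ other levels with the largest $w_b$. Then $A_0=\{r\}$ and $A_\Lambda=\mathcal K$. For $i<k$, define
$$\theta_{ik}=\epsilon\,\frac{w(A_i)}{w(A_k)}\,\frac{J_{A_k}}{J_{A_i}}.$$
Lemma 1(b) gives $\theta_{ik}\le1/2$. We need a $\theta_{0\Lambda}$-coin, and $\theta_{ik}=\theta_{il}\theta_{lk}/\epsilon$ whenever $i<l<k$.

**Step 3: a coin for a ratio of determinants.** Fix $i$, and put $P=A_i\setminus A_{i-1}$ and $Q=\mathcal K\setminus A_i$. From each $a\in P$, run the chain independently until its next visit to $A_i$, and call the state reached $f(a)$. The transition probabilities of $f$ within $P$ are
$$\Pi_{PP}+\Pi_{PQ}(I-\Pi_{QQ})^{-1}\Pi_{QP}.$$
By (T1) and the Schur complement formula, the probability that $f$ has no cycle is
$$H=J_{A_{i-1}}/J_{A_i}.$$
Every transition enters $A_i$ with probability at least $w(A_i)/\gamma$. An $H$-coin thus costs at most $\gamma2^{i-1}/w(A_i)$ transitions on average.

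**Step 4: taking the reciprocal.** We have $\theta_{i-1,i}=\epsilon'/H$, where $\epsilon'=\epsilon w(A_{i-1})/w(A_i)$ is known. We first use the two-coin construction [21]. With probability $\epsilon'/(1+\epsilon')$, return one. Otherwise flip an $H$-coin, return zero if it shows one, and start again if it shows zero. This gives a $p$-coin with
$$p=\frac{\epsilon'}{\epsilon'+H}\le\frac13,$$
at an expected cost of at most $1/H$ flips. Next,
$$\theta_{i-1,i}=\frac p{1-p}=\sum_{k\ge1}2^{-k}(2p)^k.$$
Choose $k$ with probability $2^{-k}$, generate $k$ independent $2p$-coins by Huber's factory, and return their product. This uses at most $114$ $p$-coins on average.

By Lemma 1(b), $1/H\le\kappa^2w(A_i)/w(A_{i-1})$. A $\theta_{i-1,i}$-coin therefore costs at most $C2^{i-1}/w(A_{i-1})$ transitions on average. For $i=1$ this is $C/w_r$. For $i\ge2$ it is at most $CK$, because $w(A_{i-1})\ge(2^{i-1}-1)/K$.

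**Step 5: combining the factors.** For $k-i\ge2$, put $l=\lfloor(i+k)/2\rfloor$. The product of a $\theta_{il}$-coin and a $\theta_{lk}$-coin is an $\epsilon\theta_{ik}$-coin. Huber's factory turns at most $19/\epsilon$ such products, on average, into a $\theta_{ik}$-coin.

This recursion has depth $\lceil\log_2\Lambda\rceil$. Each of the $\Lambda$ coins in Step 4 is thus called at most $(19/\epsilon)^{\lceil\log_2\Lambda\rceil}\le C\Lambda^C$ times on average. Multiplying by the costs in Steps 1 and 4 proves the lemma. ∎

### C.3 Proof of Theorem 3

By (2) and (3), the density of proposing and accepting $(y,v)$ in one round is
$$\mu_N(y)\cdot\epsilon\,\rho(v)w_r(v)/N_r.$$
The second factor does not involve $y$, so the accepted assignment has distribution $\mu_N$.

By Lemma 1(b), each round accepts with probability at least $\epsilon/\kappa$. By (C.4) and Lemma 4, computing $(\widehat Y,V)$ costs at most $CT(N)$ donors on average. By Lemmas 4 and 5, the acceptance event costs at most $CK(\log2K)^CT(N)/m$ donors on average. Wald's identity gives the stated bound.

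Under A1, the imputed and true outcomes have the same distribution given the covariates and the tally, by (1). The completed and true samples therefore have the same distribution. ∎

## Appendix D Lower bounds

**Proof of Theorem 4.** (a) We may generate all donors from one stream of draws from $\nu$. When a donor for $j$ is requested, accept a proposal $b$ with probability $p_j(b)/(\gamma\nu_b)$. Each donor uses $\gamma$ proposals on average. When the hot deck stops, the proposals include each level $b$ at least $N_b$ times. Hence $\gamma$ times the expected number of donors is at least $T(N)$.

(b) Fix $b$ and choose signs $s_j\in\{-1,1\}$ with $|\sum_js_j|\le1$. Let $p_j^t(a)\propto\nu_ae^{ts_j1\{a=b\}}$, and let $\mu_N^t$ be the corresponding distribution (1). Condition A2\* holds for small $t$.

Let $n_j$ be the number of donors drawn for $j$. We may assume that its mean at $t=0$ is finite. The chain rule and the data processing inequality give
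$$\mathrm{KL}(\mu_N^0\|\mu_N^t)\le\sum_j\mathrm E_0n_j\cdot\mathrm{KL}(\nu\|p_j^t).$$
Divide by $t^2/2$ and let $t\to0$. This gives
$$\operatorname{Var}_{\mu_N^0}\Big(\sum_js_j1\{y_j=b\}\Big)\le\nu_b(1-\nu_b)\,\mathrm E_0\sum_jn_j.$$
Under $\mu_N^0$, the set $\{j:y_j=b\}$ is a simple random sample of size $N_b$. The variance is therefore at least
$$\frac{N_b(m-N_b)}{m-1}(1-m^{-2})\ge\frac{N_b(m-N_b)}m.\qquad∎$$

## Appendix E Finite source samples

**Proof of Theorem 5.** (a) Combine Lemma 4, (P2), and (C.1) with a Chernoff bound for sums of gamma variables and a union bound over at most $m$ groups. Since $\overline W\ge1$, with probability at least $1-C/m$ we have
$$\sum_{j\in I}(U_j+1)\le C\overline W(|I|+\log m)\qquad\text{for every group }I.$$
List the interarrival times for a group in the order in which its donors are drawn, and extend the list by independent copies. Its entries are independent standard exponential variables. After truncation at one, the first $k$ entries sum to at least $k/2$, except with probability $e^{-ck}$ for an absolute constant $c>0$. Take $k$ to be a sufficiently large multiple of $\overline W(|I|+\log m)$ and apply (C.3).

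(b) Let $Q_j$ and $Q'_j$ be the tilts of $p_j$ and $p'_j$ by $e^{\eta q}$. The function $\log(Q'_j/Q_j)$ varies by at most $\delta_j$, so Hoeffding's lemma gives $\mathrm{KL}(Q_j\|Q'_j)\le\delta_j^2/8$. By the chain rule,
$$\mathrm E\,\mathrm{KL}(\mu_N\|\mu'_N)\le\sum_j\delta_j^2/8.$$
Pinsker's and Jensen's inequalities give the claim.

(c) Here constants depend on $(B_0,\beta,d)$, and we may assume that $m$ is large. Partition $[0,1]^d$ into cubes with side $\ell\asymp(\log m/m)^{1/d}$. Suppose first that each cube has an unlimited supply of source records.

*Constructing donors.* Let $k_0$ be the dimension of the space of polynomials of degree less than $\beta$. For individual $j$, take batches of $k_0$ unused source records $(X'_i,Y'_i)$ from its cube. Stop at the first batch for which polynomial interpolation at the $X'_i$ is unique and has Lebesgue constant at most $B_1$ on the cube.

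This Lebesgue constant is almost surely finite for uniform points. The source density is bounded above and below, so for a large constant $B_1$ each batch succeeds with probability at least $1/2$.

The interpolation weights $\omega_i$ at $X_j$ satisfy $\sum_i\omega_i=1$ and $\sum_i|\omega_i|\le B_1$. Flip a coin with probability
$$\tfrac12+B_1^{-1}\sum_i\omega_i\big(Y'_i-\tfrac12\big).$$
Averaged over the batch, this probability is $\frac12+(g'_j-\frac12)/B_1$ for a number $g'_j$. Taylor's theorem gives $|g'_j-g(X_j)|\le C'\ell^\beta\le1/(2B_0)$.

Nacu and Peres [20] show that if $f$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then an $f(p)$-coin can be generated from $p$-coins. The number of coins used has exponential tails, uniformly on the interval. Applying this result to $f(p)=\frac12+B_1(p-\frac12)$ gives independent donors with success probability $g'_j$. The number of source records used by each donor has uniformly exponential tails.

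*Accuracy.* These donors satisfy A2\* with uniform $\nu$ and a constant $\gamma$. Run the assignment hot deck on them. By Theorem 2 and part (b), the total variation error is at most $C'(m^{-1/2}+m^{1/2}\ell^\beta)$.

*Supply.* Here $\overline W\le4$. Outside an event of probability $C'/m$, each cube contains $O(\log m)$ target individuals. By part (a), each cube then needs $O(\log m)$ donors and, by the exponential tails, $O(\log m)$ source records, again outside an event of probability $C'/m$.

If the source sample size is a sufficiently large multiple of $m$, a Chernoff bound shows that every cube contains that many records with probability at least $1-1/m$. If the records run out, return an arbitrary assignment. This changes the distribution of the output by at most $C'/m$ in total variation. ∎
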